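# WEIGHTED QUANTILE REGRESSION WITH MANY COVARIATES: EXACT MINIMAX RATES AND THE ROLE OF THE WEIGHTS

Claude

*Autonomous unpublished manuscript*

### Abstract

Weighted quantile regression (WQR) averages regression quantiles over several levels. We determine how accurately such an average can be estimated when there are $p\le n^{1-\delta}$ covariates, the coefficients are unrestricted, and the error distribution may depend on the covariates. We assume iid sampling, sub-Gaussian covariates and linear conditional quantiles over the levels used. The conditional densities are Hölder of order $s\ge1$ and bounded below at these quantiles. The minimax error for a linear contrast then has exact order

$$n^{-1/2}+\{p/(n\log n)\}^{\gamma/2}.$$

For fixed weights supported inside $(0,1)$, the exponent is $\gamma=s+1$ for finitely many levels, $\gamma=s+2$ for step weights, and $\gamma=2s+2$ for smooth weights. Thus uniform root-$n$ estimation is possible if and only if $p=O(n^{1-1/\gamma}\log n)$. For Lipschitz densities the three thresholds are $n^{1/2}$, $n^{2/3}$ and $n^{3/4}$, each multiplied by $\log n$. A corrected WQR estimate attains the minimax rate without knowing $s$. It is asymptotically normal when $p$ is of smaller order than the threshold.

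*Key words:* Weighted quantile regression, Many covariates, Bias correction, Minimax rate, Sparsity function.

## 1 Introduction

Quantile regression (QR; Koenker and Bassett, 1978) needs neither moments nor identically distributed errors, but a single quantile uses only part of the information in the data. Composite quantile regression (Zou and Yuan, 2008) pools several levels in one loss function. A cheaper alternative is to fit each level separately and average the fits. Zhao and Xiao (2014) study the weights that minimize the asymptotic variance. Xiong and Tian (2019) propose WQR, with simple weights built from the sparsity function, and bound its efficiency as the number of levels grows. Their theory keeps the number $p$ of covariates fixed, so the weights matter only through the variance.

When $p$ grows, bias becomes the main obstacle. Asymptotic normality of QR contrasts was obtained for $p^3=o(n)$, up to logarithms, by Welsh (1989) and He and Shao (2000). The weakest condition we know for general sub-Gaussian designs is $p^{8/3}=o(n)$, proved by He et al. (2023) for smoothed QR. For panel designs, the leading bias of QR has recently been derived by Chiang and Wu (2026) and Arellano et al. (2026). For smooth estimating equations, the jackknife reaches roughly $p=o(n^{2/3})$ (Lin et al., 2024). These results concern particular estimates. They do not say how many covariates the best estimate can tolerate, or whether averaging over levels changes that number.

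In this study we answer both questions, for sub-Gaussian covariates and conditional densities of Hölder smoothness $s\ge1$. Any fixed number of levels has the same dimension threshold as one level, namely $n^{s/(s+1)}\log n$. Averaging over a continuum of levels raises the threshold, and a smooth weight function squares the dimension-dependent part of the error. The upper and lower bounds match, including the logarithm. The lower bound already holds for a randomized binary treatment with Gaussian controls.

Several ingredients come from earlier work. Unbiased estimation of a Taylor polynomial from independent subsamples is used by Koltchinskii and Li (2023) and is related to the higher-order influence functions of Robins et al. (2008). Thresholds of the form $n^{1-1/\gamma}$ occur for smooth functionals of a Gaussian mean (Koltchinskii and Zhilova, 2021). Logarithmic gains from polynomials of growing degree go back to Lepski et al. (1999) and Cai and Low (2011). We smooth the check function as in Fernandes et al. (2021), and the pseudo-response in Section 2.2 is a form of the orthogonal score of Chetverikov et al. (2022). Oscillating alternatives are standard in deconvolution (Fan, 1991). Our contributions are a recursion that supplies nearly unbiased pilot estimates in this model, the dependence of the rate on the weights, and the matching lower bound.

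Section 2 gives the estimates and the main results. Section 3 discusses their scope. All proofs are in the Appendix.

## 2 Corrected WQR Technique and Properties

Let $(x_i,Y_i)$, $i=1,\dots,n$, be iid copies of $(x,Y)\in\mathbb R^p\times\mathbb R$. Write $F(\cdot|x)$ and $f(\cdot|x)$ for the conditional distribution and density functions of $Y$. Fix $s\ge1$, $L\ge1$ and a set of levels $\mathcal T\subset(0,1)$. We use three conditions, of which the last two hold for all $x$ in a set of probability one.

**C1.** $\Sigma=E(xx^T)$ is nonsingular, and $E\exp\{(a^Tx)^2/(L^2a^T\Sigma a)\}\le2$ for all $a\neq0$.

**C2.** The function $f(\cdot|x)$ and its derivatives up to order $\lceil s\rceil-1$ are bounded by $L$. The last of these is Hölder with exponent $s-\lceil s\rceil+1$ and constant $L$.

**C3.** For each $\tau\in\mathcal T$ there is a vector $\beta_\tau$ such that

$$F(x^T\beta_\tau|x)=\tau,\qquad f(x^T\beta_\tau|x)\ge1/L.\tag{1}$$

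No moment of $Y$ is assumed, and $f(y|x)$ need not be continuous in $x$. The target is

$$\theta=\int\beta_\tau\,dW(\tau),\tag{2}$$

where $W$ is a fixed signed measure of total mass one, of one of three types.

* **(a) Finitely many levels.** $W$ has masses $w_1,\dots,w_K$ on $\mathcal T=\{\tau_1,\dots,\tau_K\}$. Put $\gamma=s+1$.
* **(b) Step weights.** $W$ has a density $w$ that is a step function with finitely many jumps, as for a trimmed mean. Put $\gamma=s+2$.
* **(c) Smooth weights.** $W$ has a density $w$ that is Hölder of order $s+1$ on $\mathbb R$. Put $\gamma=2s+2$.

In (b) and (c), $\mathcal T$ is a compact interval outside which $w$ vanishes. Let $\mathcal P$ be the class of distributions satisfying C1–C3, and define

$$J_\tau=E\{f(x^T\beta_\tau|x)xx^T\},\qquad \eta=\{p/(n\log n)\}^{1/2}.$$

A contrast $a$ is *normalized* if $a^T\Sigma^{-1}a=1$. Fix $\delta\in(0,1/2]$ and suppose $p\le n^{1-\delta}$.

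### 2.1 Corrected WQR for finitely many levels

Let $\rho_\tau(u)=u\{\tau-1(u<0)\}$. Fix an even Schwartz function $\kappa$ whose Fourier transform equals one on $[-1/2,1/2]$ and vanishes outside $[-1,1]$. Put $\kappa_b=\kappa(\cdot/b)/b$ and $\rho_b=\rho_\tau*\kappa_b$. We omit the index $\tau$ when the level is fixed. The tuning parameters are

$$d=\max(p,n^{1/4}),\quad m=\lceil\log^3n\rceil,\quad T=\lceil6/\delta\rceil,\quad b_N=\Big(\frac{Ad}{N\log n}\Big)^{1/2},$$

where $A\ge1$ is a sufficiently large constant depending only on $L$ and $\delta$. None of them depends on $s$.

From an *initial sample* of size $\lfloor n/4\rfloor$, compute the ordinary QR estimate $\tilde\beta$. Let $\tilde J$ be the average over that sample of $x_ix_i^T\kappa_{b_0}(Y_i-x_i^T\tilde\beta)$, with $b_0=(d/n)^{1/4}$. Given pilot estimates $Z_1,\dots,Z_m\in\mathbb R^p$ and a smooth function $g$, define

$$\mathcal Ug(x,y)=\sum_{j=0}^m\frac{g^{(j)}(y-x^T\tilde\beta)}{j!}\binom mj^{-1}\sum_{l_1<\dots<l_j}\ \prod_{i=1}^jx^T(\tilde\beta-Z_{l_i}).\tag{3}$$

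If the pilots are independent with common mean $\mu$, then (3) is unbiased for a Taylor approximation of $g(y-x^T\mu)$. It lets us evaluate a score at the mean of a pilot, which can be much closer to $\beta_\tau$ than the pilot itself.

Define procedures $\mathcal A_t(N)$ recursively. The procedure $\mathcal A_0(N)$ returns $\tilde\beta$. For $t\ge1$, let $Z_1,\dots,Z_m$ be the outputs of $m$ runs of $\mathcal A_{t-1}(N')$ on disjoint data, where $N'=\lfloor N/(4m)\rfloor$. Then take a *main block* of $N$ further observations and return

$$Z=\frac1m\sum_{l=1}^mZ_l+\tilde J^{-1}\frac1N\sum_{i=1}^Nx_i\,\mathcal U\rho_b'(x_i,Y_i),\qquad b=b_N.\tag{4}$$

All runs share $\tilde\beta$ and $\tilde J$. Apart from the initial sample, $\mathcal A_t(N)$ uses at most $4N/3$ observations. An inverse that does not exist is replaced by zero.

Split the data into halves, discarding one observation if $n$ is odd. Run $\mathcal A_T(n/2)$ with one half as the main block, taking the initial sample and all pilot data from the other half. Repeat with the halves exchanged, and let $\hat\beta_\tau$ be the average of the two outputs. The corrected WQR estimate is

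$$\hat\theta=\sum_{k=1}^Kw_k\hat\beta_{\tau_k}.\tag{5}$$

**Theorem 1** *Assume C1–C3, weights of type (a), and $p\le n^{1-\delta}$. Uniformly over $\mathcal P$ and normalized $a$,*

$$a^T(\hat\theta-\theta)=\frac1n\sum_{i=1}^n\sum_{k=1}^Kw_k\,a^TJ_{\tau_k}^{-1}x_i\{\tau_k-1(Y_i\le x_i^T\beta_{\tau_k})\}+O_P(\eta^{s+1})+o_P(n^{-1/2}).$$

The leading term is the one that ordinary WQR has for fixed $p$, so the correction costs no asymptotic variance.

### 2.2 Corrected WQR for a continuum of levels

For weights of type (b) or (c), write $Q(\tau)=x^T\beta_\tau$. Its derivative $Q'(\tau)=1/f(Q(\tau)|x)$ is the conditional sparsity function. Integration by parts gives

$$Y+\int\rho_\tau\{Y-Q(\tau)\}\,dw(\tau)=x^T\theta+\zeta,\qquad \zeta=\int w(\tau)Q'(\tau)[\tau-1\{Y\le Q(\tau)\}]\,d\tau.\tag{6}$$

The error $\zeta$ is bounded and $E(\zeta|x)=0$. We estimate the left side of (6) and regress it on $x$.

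Again take one half of the data as the main block, with $N=n/2$ and $b=b_N$. From disjoint parts of the other half, obtain for each $\tau$:

* the initial estimates $\tilde\beta$ and $\tilde J$;
* $m$ runs $Z_1,\dots,Z_m$ of $\mathcal A_T(N')$, which define $\mathcal U$;
* vectors $D_1,D_2$, each equal to a run of $\mathcal A_T(\lfloor n/50\rfloor)$ minus a run of $\mathcal A_T(N')$.

These use at most $n/4+n/6+8n/150+o(n)<n/2$ observations, and the same partition serves all levels. Define

$$\hat\rho_\tau=\mathcal U\rho_b-(x^TD_1)\,\mathcal U\rho_b'+\tfrac12(x^TD_1)(x^TD_2)\,\mathcal U\rho_b''.\tag{7}$$

Regress $Y_i+\int\hat\rho_\tau(x_i,Y_i)\,dw(\tau)$ on $x_i$ by least squares in the main block. Let $\hat\theta$ be the average of the two fits obtained by exchanging the halves.

**Theorem 2** *Assume C1–C3, weights of type (b) or (c), and $p\le n^{1-\delta}$. Uniformly over $\mathcal P$ and normalized $a$,*

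$$a^T(\hat\theta-\theta)=\frac1n\sum_{i=1}^na^T\Sigma^{-1}x_i\zeta_i+O_P(\eta^{\gamma})+o_P(n^{-1/2}),$$

*where $\gamma=s+2$ for type (b) and $\gamma=2s+2$ for type (c).*

### 2.3 Minimax rates and dimension thresholds

The next result shows that no estimate improves these rates.

**Theorem 3** *Fix $s\ge1$ and weights of any of the three types, and let $L$ exceed a constant depending on $s$, $W$ and $\mathcal T$. Let $\mathcal P_0\subset\mathcal P$ consist of the distributions for which $x=(1,x_2,z^T)^T$, where $x_2$ is a fair random sign and $z\sim N(0,I_{p-2})$ is independent of it. There is $c>0$ such that, for large $n$ and $3\le p\le n^{1-\delta}$,*

$$\inf_{\check\theta_2}\ \sup_{P\in\mathcal P_0}P\big\{|\check\theta_2-\theta_2|\ge c\,(n^{-1/2}+\eta^\gamma)\big\}\ge\frac13,$$

*where $\theta_2$ is the coefficient of $x_2$ and the infimum is over all estimates.*

**Corollary 1** *Under C1–C3, with $L$ as in Theorem 3, the following hold.*

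*(i) Normalized contrasts can be estimated with error $O_P(n^{-1/2})$, uniformly over $\mathcal P$, if and only if $p=O(n^{1-1/\gamma}\log n)$.*

*(ii) If $p=o(n^{1-1/\gamma}\log n)$ and we take $\delta<1/\gamma$, then $\sqrt n\,a^T(\hat\theta-\theta)/\sigma_a\xrightarrow{D}N(0,1)$. Here $\sigma_a^2$ is the variance of the $i$th term of the leading average in Theorem 1 or 2.*

Table 1 lists the thresholds. The gain from averaging is largest when little smoothness is available.

Table 1: Largest order of $p/\log n$ that allows root-$n$ estimation over $\mathcal P$.

| Weights | General $s$ | $s=1$ | $s=2$ |
|---|---|---|---|
| Finitely many levels | $n^{s/(s+1)}$ | $n^{1/2}$ | $n^{2/3}$ |
| Step function | $n^{(s+1)/(s+2)}$ | $n^{2/3}$ | $n^{3/4}$ |
| Smooth function | $n^{(2s+1)/(2s+2)}$ | $n^{3/4}$ | $n^{5/6}$ |

Remark: Suppose that C1–C3 hold, $x$ contains an intercept, and the error is independent of $x$ with density $f$ and distribution function $F$. Then $J_\tau=f(F^{-1}(\tau))\Sigma$. Take the weights $w_k\propto f(F^{-1}(\tau_k))/\sqrt{\tau_k(1-\tau_k)}$ of Xiong and Tian (2019). Corollary 1 gives slope contrasts of (5) the limiting variance in their Theorem 1 whenever $p=o(n^{s/(s+1)}\log n)$. The weights may be replaced by consistent estimates that sum to one, because all levels have the same slopes. By Lemma 1 below, the intercept entry of $\tilde J_{\tau_k}$ consistently estimates the density that is needed.

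## 3 Discussion

With fixed $p$, the weights in WQR are chosen to reduce variance. With growing $p$, their regularity also determines the best possible rate. An oscillation of the error density on a scale below $\eta$ is hidden by the uncertainty in the coefficients. It can move one quantile by $\eta^{s+1}$. A smooth average cancels this first-order effect, but an effect of order $\eta^{2s+2}$ remains.

The results have several limits. The lower bound lets the error distribution depend on one binary covariate, so it makes no claim about slopes under identically distributed errors. The upper bounds need $p\le n^{1-\delta}$, a known bound $L$, and levels bounded away from 0 and 1. The construction uses a high power of $\log n$ subsamples. It is designed to identify the attainable rates, and we have not studied its performance at practical sample sizes.

## Appendix

### A.1 Preliminary lemmas

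The construction commutes with invertible linear transformations of $x$. We therefore assume $\Sigma=I$ and $\|a\|=1$. Constants $C,c>0$ may depend on $s,L,\delta,W,\mathcal T$, and $n$ is large. The symbol $\lambda_n$ denotes a fixed power of $\log n$ that may change between occurrences. Matrices have the operator norm and tensors the Euclidean norm. Every block size satisfies $n/\lambda_n\le N\le n$, so

$$n^{-1/2}\le b_N\le n^{-\delta/3}.$$

Write $F_b=F(\cdot|x)*\kappa_b$ and $f_b=F_b'$. All positive-order moments of $\kappa$ vanish. Bernstein's inequality for band-limited functions gives $\|\kappa_b^{(j)}\|_q\le b^{-j}\|\kappa_b\|_q$ for $q=1,2,\infty$. Since $\rho_b''=\kappa_b$ and $f(\cdot|x)$ is bounded and Lipschitz, for $j\ge1$ we have

$$\begin{gathered}\|F_b-F\|_\infty\le Cb^{s+1},\qquad\|f_b\|_\infty\le C,\qquad\|f_b^{(j)}\|_\infty\le Cb^{1-j},\\ \|\rho_b-\rho_\tau\|_\infty+\|\rho_b'-\rho_\tau'\|_2^2\le Cb,\qquad\|\rho_b^{(j)}\|_\infty\le Cb^{1-j},\qquad\|\rho_b^{(j+1)}\|_2^2\le Cb^{1-2j},\end{gathered}\tag{8}$$

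with $C$ independent of $j$.

We use the following standard consequences of C1 (Vershynin, 2012). First, $P\{\|x\|^2>C(d+u)\}\le2e^{-u}$. Second, the sample second-moment matrix $\hat\Sigma$ of a block satisfies $E\|\hat\Sigma\|^2\le C$, and $\|\hat\Sigma-I\|\le C\sqrt{d/N}$ with probability tending to one. Put

$$C_1=5eL^2,\qquad v(x)=\frac{C_1\|x\|^2}{Nb_N^2}=\frac{C_1\|x\|^2\log n}{Ad}.$$

The tail bound gives $\|e^{v}\|_{L^4}\le Cn^{C_2/A}$, where $C_2$ depends only on $L$. We choose $A$ so large that

$$\|e^{v}\|_{L^4}\le n^{\delta/6}.\tag{9}$$

**Lemma 1** *With probability tending to one uniformly over $\mathcal P$, for all $\tau\in\mathcal T$,*

$$\|\tilde\beta_\tau-\beta_\tau\|\le r:=C_3\sqrt{d\log n/n},\qquad\|\tilde J_\tau-J_\tau\|\le n^{-\delta/5}.$$

*Proof.* Put $e_\tau=Y-x^T\beta_\tau$. For $\|u\|=r$, the variable $\rho_\tau(e_\tau-x^Tu)-\rho_\tau(e_\tau)$ is bounded in absolute value by $|x^Tu|$. Its mean is

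$$E\int_0^{x^Tu}\{F(x^T\beta_\tau+y|x)-\tau\}\,dy\ge\frac{r^2}{2L}-Cr^3.$$

When $\mathcal T$ is an interval, C3 gives $|x^T(\beta_\tau-\beta_{\tau'})|\le L|\tau-\tau'|$. Hence the variable is $C(1+\|x\|)$-Lipschitz in $(\tau,u)$.

An $n^{-5}$-net of the parameters has at most $\exp(Cd\log n)$ points. By the sub-Gaussian tail bound and a union bound, the sample mean is uniformly within $Cr\sqrt{d\log n/n}$ of its expectation, with $C$ independent of $C_3$. For large $C_3$ the sample mean is thus positive on $\|u\|=r$. Convexity proves the first claim.

For $\|u\|\le r$ and unit $a$, the variable $(a^Tx)^2\kappa_{b_0}(e_\tau-x^Tu)$ has sub-exponential norm at most $C/b_0$. Its mean is $a^TJ_\tau a+O(b_0+r)$. It is $Cn^4$-Lipschitz in $(\tau,u,a)$ when $\|x\|\le n$. The same net argument gives

$$\|\tilde J_\tau-J_\tau\|\le C(b_0+r/b_0)\le Cn^{-\delta/4}\sqrt{\log n}.\qquad\square$$

Until the end of A.3 we condition on an initial sample for which Lemma 1 holds. Runs on disjoint data are then independent, and $\|\tilde J^{-1}\|\le2L$.

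For iid pilots with mean $\mu$, define $G_0=1$ and

$$G_j=\frac{(-1)^j}{j!}\binom mj^{-1}\sum_{l_1<\dots<l_j}(Z_{l_1}-\mu)\otimes\dots\otimes(Z_{l_j}-\mu).$$

**Lemma 2** *Suppose the pilots are independent of $(x,Y)$, with $\|\mu-\beta\|\le2r$ and $\operatorname{Cov}(Z_l)\preceq(5L^2m/N)I$. Then $G_1,\dots,G_m$ are centered and uncorrelated, and for every tensor $B$,*

$$E\langle B,G_j\rangle^2\le\frac{(C_1/N)^j}{j!}\|B\|^2.\tag{10}$$

*Moreover, for $b=b_N$ and $g\in\{\rho_b,\rho_b',\rho_b''\}$,*

$$\mathcal Ug(x,Y)=\sum_{j=0}^mg^{(j)}(Y-x^T\mu)\langle x^{\otimes j},G_j\rangle+R,\qquad\|E(R^2|x,Y)\|_{L^2}\le e^{-m}.\tag{11}$$

*Proof.* Products indexed by different subsets are uncorrelated. The left side of (10) is therefore at most

$$\frac{(5L^2m/N)^j}{(j!)^2\binom mj}\|B\|^2.$$

Now use $\binom mj\ge(m/j)^j$ and $j^j\le e^jj!$.

For a polynomial $P$ of degree at most $m$, consider

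$$\sum_{j=0}^m\frac{P^{(j)}(y_0)}{j!}\binom mj^{-1}\sum_{l_1<\dots<l_j}\ \prod_{i=1}^j(y_{l_i}-y_0).$$

This is the unique symmetric multi-affine function of $(y_1,\dots,y_m)$ that equals $P$ on the diagonal. It therefore does not depend on $y_0$.

Take $P$ to be the Taylor polynomial of $g$ at $Y-x^T\tilde\beta$, and take $y_l=Y-x^TZ_l$. The choice $y_0=Y-x^T\tilde\beta$ gives (3). The choice $y_0=Y-x^T\mu$ gives the sum in (11), with $P^{(j)}$ in place of $g^{(j)}$. By (8),

$$|(P^{(j)}-g^{(j)})(Y-x^T\mu)|\le Cb^{-m-2}\frac{|x^T(\mu-\tilde\beta)|^{m+1-j}}{(m+1-j)!}.$$

With $u=|x^T(\mu-\tilde\beta)|/b$, it follows from (10) that

$$E(R^2|x,Y)\le Cb^{-2}\sum_{j=0}^m\frac{u^{2(m+1-j)}}{\{(m+1-j)!\}^2}\,\frac{v^j}{j!}.$$

Since $r/b\le C\log n$, C1 gives $\|u^{2i}\|_{L^4}\le(C\log^2n)^i\,i!$. Since $m\le d$, it also gives $\|v^j\|_{L^4}\le(C\log n)^j$. The $L^2$ norm of the last display is thus at most

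$$Cb^{-2}\frac{(C\log^2n)^{m+1}}{(m+1)!}\le e^{-m}.\qquad\square$$

**Lemma 3** *Let $G$ be a random tensor of order $j\ge1$, independent of a block with design matrix $X$. Suppose $E\langle B,G\rangle^2\le\nu\|B\|^2$ for all $B$. Let $c_i=c(x_i,Y_i)$, and let $\ell_i$ be functions of $X$. Then*

$$E\Big[\Big(\frac1N\sum_i\ell_ic_i\langle x_i^{\otimes j},G\rangle\Big)^2\Big|X\Big]\le\frac\nu{N^2}\sum_i\ell_i^2\|x_i\|^{2j-2}\Big[\|x_i\|^2E(c_i^2|x_i)+N\|\hat\Sigma\|\{E(c_i|x_i)\}^2\Big].$$

*Proof.* The left side is at most $\nu N^{-2}E(\|\sum_i\ell_ic_ix_i^{\otimes j}\|^2|X)$. The conditional variance of this sum gives the first term. For its conditional mean, use

$$\Big\|\sum_ix_i\otimes B_i\Big\|^2\le\|X\|^2\sum_i\|B_i\|^2,\qquad\|X\|^2=N\|\hat\Sigma\|.\qquad\square$$

### A.2 Proof of Theorem 1

**Lemma 4** *For $0\le t\le T$, uniformly in $\tau\in\mathcal T$, the output $Z$ of $\mathcal A_t(N)$ satisfies*

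$$\|EZ-\beta\|\le Cb_N^{s+1}+rn^{-t\delta/6},\qquad\operatorname{Cov}(Z)\preceq(L^2/N)I.\tag{12}$$

*For $t\ge1$, up to a remainder with second moment at most $n^{-c}/N$,*

$$a^T(Z-EZ)=\frac1N\sum_{i=1}^Na^TJ^{-1}x_i\{\tau-1(Y_i\le x_i^T\beta)\}.\tag{13}$$

*Proof.* For $t=0$, (12) follows from Lemma 1. Assume (12) for $t-1$. Since $N'\ge N/(5m)$ and $b_{N'}^2=o(r)$, the pilots in (4) satisfy the assumptions of Lemma 2. Put $e_i=Y_i-x_i^T\mu$ and $\ell_i=a^T\tilde J^{-1}x_i$. Then

$$a^TZ=a^T\mu-a^TG_1+\frac1N\sum_i\ell_i\Big\{\rho_b'(e_i)+\sum_{j=1}^m\rho_b^{(j+1)}(e_i)\langle x_i^{\otimes j},G_j\rangle+R_i\Big\}.\tag{14}$$

By (11), the contribution of the $R_i$ is smaller in $L^2$ than any power of $1/n$.

*The mean.* We have $E\{\rho_b'(Y-x^T\mu)|x\}=\tau-F_b(x^T\mu)$, and

$$F_b(x^T\mu)-\tau=f(x^T\beta|x)\,x^T(\mu-\beta)+O\big[b^{s+1}+\{x^T(\mu-\beta)\}^2\big].$$

Taking expectations in (14) and maximizing over $a$ gives

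$$\begin{aligned}\|EZ-\beta\|&\le\|I-\tilde J^{-1}J\|\,\|\mu-\beta\|+C\|\mu-\beta\|^2+Cb^{s+1}\\&\le Cn^{-\delta/5}\|\mu-\beta\|+Cb^{s+1}.\end{aligned}$$

As $b_{N'}\le\sqrt{5m}\,b_N$, this proves the first part of (12).

*The terms linear in $G_1$.* They equal $B^TG_1$, where $B=N^{-1}\sum_i\ell_i\kappa_b(e_i)x_i-a$. The matrix $E\{f_b(x^T\mu)xx^T\}$ is within $C(b+r)$ of $J$, so $\|EB\|\le Cn^{-\delta/5}$. By (8),

$$E\|B-EB\|^2\le Cd/(Nb)\le Cb\log n.$$

Thus (10) gives $E(B^TG_1)^2\le n^{-c}/N$.

*The terms with $j\ge2$.* Apply Lemma 3 with $c_i=\rho_b^{(j+1)}(e_i)$. By (8),

$$E(c_i^2|x_i)\le Cb^{1-2j},\qquad|E(c_i|x_i)|=|f_b^{(j-1)}(x_i^T\mu)|\le Cb^{2-j}.$$

Writing $v_i=v(x_i)$, the conditional second moment of the $j$th term is at most

$$\frac C{N^2}\sum_i\ell_i^2\,\frac{b\,v_i^j+\|\hat\Sigma\|\,b^2v_i^{j-1}}{j!}.$$

The terms are uncorrelated. Summing over $j$ and using Hölder's inequality and (9), their total second moment is at most

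$$\frac{Cb}N\,E\{\ell_1^2(1+\|\hat\Sigma\|)e^{v_1}\}\le\frac{Cn^{-\delta/6}}N.$$

*The leading term.* By (8), the conditional mean square of $\rho_b'(e_i)-\tau+1(Y_i\le x_i^T\beta)$ is at most $C\{b+|x_i^T(\mu-\beta)|\}$. Also $\|\tilde J^{-1}-J^{-1}\|\le Cn^{-\delta/5}$. After centering, $N^{-1}\sum_i\ell_i\rho_b'(e_i)$ therefore differs from the right side of (13) by a variable with second moment at most $n^{-c}/N$.

This proves (13). Its right side has variance at most $L^2/(4N)$, which gives the second part of (12). $\square$

At $t=T$ the bias is at most $Cb_N^{s+1}+1/n$. For $N=n/2$ we have $b_N\le C\eta$ if $p\ge n^{1/4}$, and $b_N^2=o(n^{-1/2})$ otherwise. Averaging (13) over the two halves and the $K$ levels proves Theorem 1. $\square$

### A.3 Proof of Theorem 2

Consider one main block. Now put $\ell_i=a^T\hat\Sigma^{-1}x_i$, and define

$$V_\tau=\hat\rho_\tau(x,Y)-\rho_\tau\{Y-Q(\tau)\}.$$

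By (6), the error of the least squares contrast is

$$\frac1N\sum_i\ell_i\zeta_i+\int\frac1N\sum_i\ell_iV_{\tau i}\,dw(\tau).\tag{15}$$

Let $\mathcal E$ be the event that $\|\hat\Sigma-I\|\le n^{-\delta/3}$, $\max_i\|x_i\|^2\le Cd$ and $\max_i|\ell_i|\le\log n$. Its probability tends to one. To check the last requirement, note that $\hat\Sigma_{-i}=\hat\Sigma-x_ix_i^T/N\succeq I/2$ under the first two. The Sherman–Morrison formula gives $|\ell_i|\le|a^T\hat\Sigma_{-i}^{-1}x_i|$. Since $\hat\Sigma_{-i}$ is independent of $x_i$, C1 and a union bound apply.

On $\mathcal E$ we have $N^{-1}\sum_i(\ell_i-a^Tx_i)^2=o(1)$. The first term of (15) is therefore $N^{-1}\sum_ia^Tx_i\zeta_i+o_P(n^{-1/2})$.

For the second term, let $\mu$ and $\mu^*$ be the means of $\mathcal A_T(N')$ and $\mathcal A_T(\lfloor n/50\rfloor)$. Put $\Delta=\mu^*-\mu=ED_1$. Lemma 4 gives

$$\|\mu^*-\beta\|\le Cb^{s+1}+\frac1n,\qquad\|\mu-\beta\|+\|\Delta\|\le\lambda_nb^{s+1}+\frac3n,\qquad\operatorname{Cov}(D_1)\preceq\frac{Cm}NI.\tag{16}$$

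In particular, $\Lambda=1+\{|x^T(\mu-\beta)|+|x^T\Delta|\}/b$ has bounded moments of every fixed order.

Insert (11) and $D_l=\Delta+(D_l-\Delta)$ into (7). The terms containing a remainder $R$ are again negligible. With $e=Y-x^T\mu$, the part of $V_\tau$ free of pilot noise is

$$V_\tau^0=\rho_b(e)-(x^T\Delta)\rho_b'(e)+\tfrac12(x^T\Delta)^2\rho_b''(e)-\rho_\tau\{Y-Q(\tau)\}.$$

*Terms with pilot noise.* There are $O(m)$ of them. Up to a factor $\pm1$ or $1/2$, each has the form

$$c(x,Y)\,\langle x^{\otimes q},G_j\otimes\Xi\rangle,\qquad c(x,Y)=(x^T\Delta)^k\rho_b^{(q+k)}(e).$$

Here $q\ge1$, the tensor $\Xi$ is a product of $q-j$ distinct vectors $D_l-\Delta$, and $q-j+k\le2$. By independence, (10) and (16), Lemma 3 applies with $\nu=\lambda_n(C_1/N)^q/q!$. By (8),

$$c^2\le C\Lambda^4b^{2-2q},\qquad|E(c|x)|\le C\Lambda^2b^{2-q}.$$

When $q+k=1$, the second bound uses $|\tau-F_b(x^T\mu)|\le Cb\Lambda$. The contribution of all these terms to $N^{-1}\sum_i\ell_iV_{\tau i}$ therefore has second moment on $\mathcal E$ at most

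$$\frac{\lambda_nb^2}NE(\Lambda^4e^v)\le\frac{n^{-c}}N.$$

Since $|V_\tau^0|\le Cb\Lambda^2$, the same bound holds for the contribution of $V_\tau^0-E(V_\tau^0|x)$. Both bounds are uniform in $\tau$. By Minkowski's inequality, these parts contribute $o_P(n^{-1/2})$ to (15).

*The conditional mean.* On $\mathcal E$ we have $N^{-1}\sum_i\ell_i^2\le2$. By the Cauchy–Schwarz and Markov inequalities, it remains to prove

$$\Big\|\int E(V_\tau^0|x)\,dw(\tau)\Big\|_{L^2}\le C(b^\gamma+n^{-2}).\tag{17}$$

Let $\Psi(y)=E[\rho_b(Y-y)-\rho_\tau\{Y-Q(\tau)\}|x]$. Then $\Psi'=F_b-\tau$, and $\Psi''$ and $\Psi'''$ are bounded. Taylor's formula gives

$$\begin{aligned}E(V_\tau^0|x)&=\Psi(x^T\mu^*)+O(|x^T\Delta|^3)\\&=\Psi(Q(\tau))+O\big\{b^{s+1}|x^T(\mu^*-\beta)|+|x^T(\mu^*-\beta)|^2+|x^T\Delta|^3\big\}.\end{aligned}$$

By (16), the last error has $L^2$ norm at most $C(b^{2s+2}+n^{-2})$.

The function $\rho_b-\rho_\tau=\frac12(|\cdot|*\kappa_b-|\cdot|)$ does not depend on $\tau$. Hence $\Psi(Q(\tau))=\Gamma(Q(\tau))$, where $\Gamma(y)=E\{(\rho_b-\rho_\tau)(Y-y)|x\}$ is free of $\tau$ and $\Gamma'=F_b-F$. Put $\varphi=w\circ F(\cdot|x)$. Integration by parts and the substitution $y=Q(\tau)$ yield

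$$\int\Gamma(Q(\tau))\,dw(\tau)=-\int\varphi\,(F_b-F)\,dy=-\int(\varphi-\varphi*\kappa_{2b})(F_b-F)\,dy.$$

The second equality holds because $\kappa_b*\kappa_{2b}=\kappa_{2b}$.

For type (b), $\varphi$ has bounded variation, so $\|\varphi-\varphi*\kappa_{2b}\|_1\le Cb$. For type (c), $\varphi$ has bounded Hölder norm of order $s+1$ and is supported on an interval of length at most $L$. Taylor's formula and the vanishing moments of $\kappa$ then give $\|\varphi-\varphi*\kappa_{2b}\|_1\le Cb^{s+1}$.

Multiplying by $\|F_b-F\|_\infty\le Cb^{s+1}$ proves (17). Averaging over the two halves and comparing $b$ with $\eta$ as in A.2 completes the proof. $\square$

### A.4 Proof of Theorem 3

We use Le Cam's two-point argument. If two mixtures of sampling distributions are within total variation $1/3$ and their values of $\theta_2$ differ by $2\epsilon$, then every estimate errs by at least $\epsilon$ with probability at least $1/3$ under some component.

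With standard normal errors, the values $\theta_2=0$ and $\theta_2=c/\sqrt n$ give the term $n^{-1/2}$. This suffices when $p<\sqrt n$. Assume from now on that $p\ge\sqrt n$, and put

$$q=p-2,\qquad\omega^2=8n\log n/q,\qquad\alpha=\omega^{-s}.$$

Thus $\omega^{-1}\asymp\eta$ and $\omega^2\ge n^\delta$.

Let $u(y)=\sum_\nu c_\nu e^{\mathrm i\nu y}$ be a real trigonometric polynomial with $\sum_\nu|c_\nu|\le1$ and $\omega\le|\nu|\le3\omega$. With $\phi$ and $\Phi$ denoting the standard normal density and distribution function, define

$$f_1=\phi\,(1+\alpha u)/\varkappa,\qquad\varkappa=\int\phi\,(1+\alpha u)=1+O(e^{-\omega^2/2}).$$

Let $F_1$ be the corresponding distribution function. The order-$s$ Hölder norm of $f_1$ is bounded by a constant, and $f_1/\phi\to1$ uniformly.

Consider $Y=z^T\xi+\varepsilon$. Under the first hypothesis, $\varepsilon$ is standard normal. Under the second, it has density $f_1$ when $x_2=1$ and $\phi$ when $x_2=-1$. All conditional quantiles are linear, and both hypotheses lie in $\mathcal P_0$ for every $\xi$. The respective values of $\theta_2$ are $0$ and $S/2$, where

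$$S=\int(F_1^{-1}-\Phi^{-1})\,dW.$$

*Step 1: the hypotheses cannot be distinguished.* Give $\xi$ the prior $N(0,R^2I_q)$. Let $H$ project onto the column space of the $n\times q$ matrix with rows $z_i^T$, and put $M=I-H$.

As $R\to\infty$, any fixed translation of the prior changes it by an amount tending to zero in total variation. Given the design, the distance between the two mixtures thus tends to the distance between the two laws of $M\varepsilon$. Their likelihood ratio is

$$\mathcal L=\varkappa^{-n_1}E_0\Big[\prod_{i:x_{i2}=1}\{1+\alpha u(\varepsilon_i)\}\Big|M\varepsilon\Big],$$

where $n_1$ is the number of factors and $E_0$ refers to normal errors given the design. We show that $E\mathcal L^2\to1$ when the design is also averaged out.

Expand the product as $\sum_kC_ke^{\mathrm ik^T\varepsilon}$, with frequency vectors $k\in\mathbb R^n$. Gaussian integration and the parallelogram identity give

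$$\begin{aligned}\varkappa^{2n_1}E_0\mathcal L^2&=\sum_{k,l}C_k\overline{C_l}\exp\big[-\tfrac12\{\|Hk\|^2+\|Hl\|^2+\|M(k-l)\|^2\}\big]\\&\le\sum_{k,l}|C_kC_l|\exp\big\{-\tfrac14\|k-l\|^2-\tfrac14\|H(k+l)\|^2\big\}.\end{aligned}$$

Call coordinate $i$ *matched* if $k_il_i>0$. At one coordinate, the matched choices have total weight at most $\alpha^2$. Every unmatched choice other than $(0,0)$ has $|k_i-l_i|\ge\omega$. Including the factor $e^{-(k_i-l_i)^2/4}$, the unmatched choices thus have total weight at most $1+e^{-\omega^2/4}$.

If $j$ coordinates are matched, then $\|k+l\|^2\ge4\omega^2j$. By rotation invariance, $\|H(k+l)\|^2$ is distributed as $\|k+l\|^2B$, where $B\sim\mathrm{Beta}(q/2,(n-q)/2)$. Chi-square tail bounds give $P\{B<q/(4n)\}\le2e^{-cq}$. Hence

$$Ee^{-\omega^2jB}\le n^{-2j}+2e^{-cq}.$$

Summing over the set of matched coordinates, we obtain

$$E\mathcal L^2\le\{1+o(1)\}\big\{(1+\alpha^2n^{-2})^n+2e^{-cq}(1+\alpha^2)^n\big\}.$$

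Because $s\ge1$, we have $n\alpha^2\le q/(8\log n)$. The bound therefore tends to one. Since $E\mathcal L=1$, the mixtures are within total variation $1/3$ for large $n$ and sufficiently large $R$.

*Step 2: $u$ can be chosen so that $|S|\ge c\,\omega^{-\gamma}$.* Put $h=F_1-\Phi$.

For types (a) and (b), take $u(y)=\cos(\nu y+\vartheta)$ with $\nu\in[\omega,2\omega]$. Integration by parts gives, uniformly in $y$,

$$h(y)=\frac\alpha\nu\phi(y)\sin(\nu y+\vartheta)+\frac\alpha{\nu^2}\phi'(y)\cos(\nu y+\vartheta)+O(\alpha\omega^{-3}).\tag{18}$$

For type (a), write $y_k=\Phi^{-1}(\tau_k)$. Since $f_1/\phi\to1$,

$$S=-\frac\alpha\nu\sum_kw_k\sin(\nu y_k+\vartheta)+o(\alpha/\omega).$$

The average of $|\sum_kw_ke^{\mathrm i\nu y_k}|^2$ over $\nu\in[\omega,2\omega]$ tends to $\sum_kw_k^2>0$. A suitable choice of $\nu$ and $\vartheta$ therefore gives $|S|\ge c\,\omega^{-s-1}$.

For the other types, let $W(\tau)=\int_0^\tau w$. Fubini's theorem gives

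$$S=-\int\{W(\Phi+h)-W(\Phi)\}\,dy,\tag{19}$$

and the integrand vanishes outside a fixed compact interval.

For type (b), let $w$ have jumps $a_k$ at the distinct levels $\Phi(y_k)$. The integrand in (19) equals $w(\Phi)h$ except on a set of length $O(\|h\|_\infty)$, where the difference is $O(\|h\|_\infty)$. Integrating (18) gives

$$S=-\frac\alpha{\nu^2}\sum_ka_k\phi(y_k)\cos(\nu y_k+\vartheta)+o(\alpha/\omega^2).$$

The same averaging argument yields $|S|\ge c\,\omega^{-s-2}$.

For type (c), the function $w'(\Phi)\phi^2$ is not identically zero, so neither is its Fourier transform. We can thus fix $\nu_0$ and $\vartheta$ such that

$$I_0=\int w'(\Phi(y))\,\phi^2(y)\cos^2(\nu_0y+\vartheta)\,dy\ne0.$$

Take $u_\pm(y)=\pm\cos(\nu_0y+\vartheta)\cos(2\omega y)$. The corresponding differences satisfy $h_-=-h_++O(e^{-\omega^2/2})$ and

$$h_+(y)=\frac\alpha{2\omega}\phi(y)\cos(\nu_0y+\vartheta)\sin(2\omega y)+O(\alpha\omega^{-2}).$$

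Expand (19) to second order and add the two expansions. The linear terms cancel up to an exponentially small error. By the Riemann–Lebesgue lemma,

$$S_++S_-=-\frac{\alpha^2}{8\omega^2}\{I_0+o(1)\}.$$

One of the two choices therefore has $|S|\ge c\,\omega^{-2s-2}$. Steps 1 and 2 prove the theorem. $\square$

### A.5 Proof of Corollary 1

The condition $\eta^\gamma=O(n^{-1/2})$ is equivalent to $p=O(n^{1-1/\gamma}\log n)$, and likewise with $o$ in place of $O$. Take $\delta<1/\gamma$. Theorems 1–3 prove (i) when $p\le n^{1-\delta}$. For larger $p$, apply Theorem 3 with $\lfloor n^{1-\delta}\rfloor$ covariates and append independent Gaussian covariates with zero coefficients.

For (ii), the terms of the leading averages have bounded fourth moments. By Lyapunov's theorem it suffices to show that $\sigma_a\ge c$.

For type (a), the matrix $(\tau_k\wedge\tau_l-\tau_k\tau_l)$ is positive definite. Conditioning on $x$ gives

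$$\sigma_a^2\ge c\sum_kw_k^2\|J_{\tau_k}^{-1}a\|^2\ge c.$$

For types (b) and (c), given $x$, the variable $\zeta$ equals a constant plus $\int_0^UwQ'\,d\tau$, where $U=F(Y|x)$ is uniform. We have $Q'\ge1/L$, and on some interval $w$ is bounded below by a positive constant. Hence $\operatorname{Var}(\zeta|x)\ge c$, and so $\sigma_a\ge c$. $\square$
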